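# An inertial obstruction to mixed small-gain/passive behaviour of mechanisms with fast actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard motivation for mixed small-gain/passivity theory is that a fast actuator destroys the passivity of a mechanical system only where the gain is small. We test this on nonlinear mechanisms with viscous damping, collocated velocity outputs and a stable all-pole actuator with time constant $\varepsilon$. Let $\mu(\varepsilon)$ be the largest gain over the inputs that violate passivity. For revolute mechanisms satisfying a bracket rank condition, which allows underactuation, we prove a dichotomy: $\mu(\varepsilon)=O(\sqrt\varepsilon)$ if the inertia matrix is constant, and otherwise $\mu(\varepsilon)$ stays bounded away from zero as $\varepsilon\to0$. For one revolute joint with variable inertia, constant damping and a first-order actuator, we compute the limit in closed form. We also destabilize this joint by a strictly passive linear controller whose gain is independent of $\varepsilon$. The bound $O(\sqrt\varepsilon)$ does hold for revolute mechanisms under inputs smaller than a constant times $1/\varepsilon$, and for damped flexible-joint robots with motor-side measurements under all inputs.

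## I. Introduction

Mixed stability theorems combine the small-gain and passivity theorems by asking each feedback component to have small gain wherever it fails to be passive. They have been formulated with frequency-dependent supply rates [2]–[4] and by splitting the set of inputs [5]. Van den Eijnden and Chaffey [1] gave dissipation inequalities that certify the latter property for nonlinear systems.

The motivating example in [1] is mechanical. A manipulator is passive from torque to velocity, actuator dynamics destroy this property at high frequencies, and at those frequencies the gain has rolled off. The authors suggest that many, and perhaps all, mechanical structures behave in this way. For a linear structure the reasoning is sound, and it is used in robot control design [6]. We ask whether it remains true for the nonlinear equations of a mechanism.

The results we know of do not decide this. For a first-order lag in series with an output strictly passive system, the secant condition [7] and the cardioid of [5, Example 3] give an upper bound that does not improve as the lag becomes faster. Singular perturbation theory gives robustness to fast dynamics on bounded sets of states and inputs [8], and amplitude-dependent gain bounds have recently been obtained for Lur'e systems [9]. None of these gives a lower bound on the gain at which a mechanism loses passivity.

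We show that the answer depends on the inertia matrix. A configuration-dependent inertia makes the velocity of a freely moving mechanism oscillate, at a frequency proportional to its speed. Every actuator is therefore too slow for some motions, and those motions can be sustained with a torque proportional to the speed. The main result turns this observation into a necessary and sufficient condition for revolute mechanisms that satisfy a rank condition. Its proof covers underactuated mechanisms, which cannot be made to follow a prescribed motion. It controls a density of trajectories instead. For one joint with constant damping and a first-order actuator, we also find the exact phase that is lost to an arbitrarily fast actuator.

Section II states the problem. Section III contains the results and examples, and Section IV concludes. The proof of the main theorem is in the Appendix.

**Notation.** We write $\langle u,y\rangle_T=\int_0^Tu^\top y\,dt$ and $\|u\|_T^2=\langle u,u\rangle_T$, and drop the subscript when $T=\infty$. The angle $\angle(u,y)\in[0,\pi]$ has cosine $\langle u,y\rangle/(\|u\|\|y\|)$. An overline denotes the mean over a period, and $[x]_+=\max\{x,0\}$. The letter $c$ denotes positive constants that may change from line to line and do not depend on $\varepsilon$, $u$ or $T$.

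## II. Problem statement

### A. System setting

We consider

$$
\begin{aligned}
&M(q)\ddot q+C(q,\dot q)\dot q+D(q)\dot q+\nabla W(q)=Bv,\qquad y=B^\top\dot q,\\
&\alpha\big(\varepsilon\tfrac{d}{dt}\big)v=u,
\end{aligned}\tag{1}
$$

with $q\in\mathbb R^n$, $u,v,y\in\mathbb R^m$ and zero initial state. The following assumptions hold throughout.

- $M$ and $D$ are smooth, symmetric, bounded and uniformly positive definite, and $C$ is the Coriolis matrix of $M$.
- $W$ is smooth with bounded Hessian, and $W\ge0=W(0)$.
- $B$ is constant, of rank $m$, with columns $b_i$.
- $\alpha$ is a real Hurwitz polynomial of degree $r\ge1$ with $\alpha(0)=1$.

We call the mechanism *revolute* if $M$, $D$ and $W$ are $2\pi$-periodic in each $q_i$.

Let $\delta>0$ be the largest number with $D(q)\succeq\delta BB^\top$ for all $q$. The energy $E=\frac12\dot q^\top M\dot q+W$ satisfies $\dot E=v^\top y-\dot q^\top D\dot q$. Hence solutions are global, and

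$$
\delta\|y\|^2\le\langle v,y\rangle,\qquad\|\dot q\|\le c\|u\|\qquad(u\in\mathcal L_2).\tag{2}
$$

Unlike [1], we do not require the state to be square integrable, since a joint may come to rest at a new angle.

### B. Problem formulation

**Definition 1.** For $\theta\in(0,\pi)$, let

$$
\mu_\theta(\varepsilon)=\sup\big\{\|y\|/\|u\|:\ u\in\mathcal L_2,\ u\ne0,\ y\ne0,\ \angle(u,y)>\theta\big\},
$$

with $\sup\emptyset=0$. The *mixedness level* of (1) is $\mu(\varepsilon)=\mu_{\pi/2}(\varepsilon)$.

Thus $\mu(\varepsilon)$ is the least $\mu$ such that every input satisfies $\langle u,y\rangle\ge0$ or $\|y\|\le\mu\|u\|$. It is the best small-gain parameter in the mixed passivity/finite-gain case of [1, Definition 1]. The function $\theta\mapsto\mu_\theta$ describes the radial extent of the scaled graph.

Any system of finite gain is mixed for a large enough $\mu$. The content of the motivating argument is therefore that $\mu(\varepsilon)\to0$ as $\varepsilon\to0$, and we ask when this is true.

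To treat underactuated mechanisms we use the bracket $(f:g)=\nabla f^\top M^{-1}\nabla g$ of Crouch [10]. It corresponds to the symmetric product of [11].

**Definition 2.** Let $\mathcal F$ be the smallest vector space of functions that contains $b_1^\top q,\dots,b_m^\top q$ and is closed under $(\cdot:\cdot)$. The *rank condition* holds if $\{\nabla f(q):f\in\mathcal F\}$ spans $\mathbb R^n$ for every $q$.

The rank condition is automatic when $m=n$.

### C. Two benchmarks

For a scalar mass and damper with $\alpha(s)=1+s$, the transfer function is $1/((Ms+d)(1+\varepsilon s))$. Its real part changes sign at the frequency $\sqrt{d/(M\varepsilon)}$, where its modulus is asymptotic to $\sqrt{\varepsilon/(Md)}$. So the order $\sqrt\varepsilon$ cannot be improved in general.

The second benchmark is the cardioid bound, which we need in a form that retains one angle. Let $\Lambda$ be the filter $1/(1+\varepsilon s)$ on $\mathcal L_2(\mathbb R)$, with signals extended by zero. For $\theta\in[0,\pi]$ and $\psi\in[0,\pi/2]$, put

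$$
R(\theta,\psi)=\max_{0\le\phi\le\psi}\big[\cos\phi\,\cos(\theta-\phi)\big]_+ .\tag{3}
$$

The maximum is attained at $\phi=\min\{\theta/2,\psi\}$. The function $R$ is continuous, nonincreasing in $\theta$ and nondecreasing in $\psi$.

**Lemma 1.** Let $\alpha(s)=1+s$ and $\angle(u,y)>\theta$, and put $\phi=\angle(y,\Lambda^*y)$. Then $\cos\phi=\|\Lambda^*y\|/\|y\|$ and $\delta\|y\|\le R(\theta,\phi)\|u\|$. In particular, $\mu_\theta(\varepsilon)\le\cos^2(\theta/2)/\delta$.

*Proof.* The frequency response of $\Lambda$ has real part equal to its squared modulus, so $\langle y,\Lambda^*y\rangle=\|\Lambda^*y\|^2$. This gives the formula for $\cos\phi$. By (2) and the triangle inequality for angles,

$$
\delta\|y\|^2\le\langle u,\Lambda^*y\rangle\le\|u\|\|y\|\cos\phi\,\cos\big(\angle(u,y)-\phi\big).
$$

The claims follow from the monotonicity of $R$. ∎

## III. Main results

Theorem 1 identifies cases in which the motivating argument is correct, and Theorem 2 gives the obstruction. Theorem 3 measures the obstruction exactly, and Theorem 4 shows its effect in a feedback loop.

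### A. Mixedness through a storage function

Define

$$
g(q)=B^\top M^{-1}\nabla W,\qquad\Gamma(q,\dot q)=B^\top M^{-1}C(q,\dot q)\dot q .
$$

The term $-\Gamma$ is the contribution of the Coriolis and centrifugal forces to $\dot y$.

**Theorem 1.** There are $c_0,c_1>0$ such that, for all small $\varepsilon$ and all $T\ge0$,

$$
\tfrac\delta2\|y\|_T^2\le\langle u,y\rangle_T+c_1\varepsilon\|u\|_T^2\tag{4}
$$

holds in each of the following cases.

(a) $\Gamma\equiv0$, $g$ is globally Lipschitz, and $u\in\mathcal L_2$ is arbitrary.

(b) The mechanism is revolute, and $u\in\mathcal L_2$ satisfies $|u(t)|\le c_0/\varepsilon$ for all $t$.

Each such input therefore satisfies $\langle u,y\rangle\ge0$ or $\|y\|\le\sqrt{2c_1\varepsilon/\delta}\,\|u\|$.

*Proof.* Let $w$ be the response to $u$ of the strictly proper filter $(\alpha(\varepsilon s)-1)/(\varepsilon s\,\alpha(\varepsilon s))$, so that $\varepsilon\dot w=u-v$. The impulse responses from $u$ to $v$ and to $w$ have the form $\varepsilon^{-1}h(t/\varepsilon)$, with $h$ fixed and exponentially decaying. Hence

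$$
\|v\|_T+\|w\|_T\le c\|u\|_T,\qquad\sup|w|\le c\sup|u|,\qquad\varepsilon|w(T)|^2\le c\|u\|_T^2 .\tag{5}
$$

Write $\dot y=f-g-\Gamma$ with $f=B^\top M^{-1}(Bv-D\dot q)$, and take the storage function

$$
S=E+\varepsilon(w+g)^\top y .
$$

Then

$$
\dot S=u^\top y-\dot q^\top D\dot q+\varepsilon\dot g^\top y+\varepsilon(w+g)^\top(f-g)-\varepsilon(w+g)^\top\Gamma .
$$

We have $\dot g^\top y\le c|\dot q|^2$ and $(w+g)^\top(f-g)\le\frac14|w+f|^2$. The last term of $\dot S$ vanishes in case (a), and is at most $c(c_0+\varepsilon)|\dot q|^2$ in case (b). For small $c_0$ and $\varepsilon$, it follows that

$$
\dot S\le u^\top y-\tfrac12\dot q^\top D\dot q+c\varepsilon\big(|v|^2+|w|^2\big).
$$

A nonnegative function with bounded Hessian satisfies $|\nabla W|^2\le cW$. Thus $|g|^2+|y|^2\le cE$, and $S\ge-c\varepsilon^2|w|^2$ for small $\varepsilon$. Integrating and using (5) gives (4). ∎

**Example 1 (Flexible joints).** In Spong's model [12], $q=(q_l,q_m)$ consists of link and motor angles, and $M=\operatorname{diag}(M_l(q_l),J_m)$ with $J_m$ constant. The potential is a periodic gravity term in $q_l$ plus $\frac12(q_l-q_m)^\top K_s(q_l-q_m)$. With torque and velocity taken at the motors, $\Gamma\equiv0$ and $g=J_m^{-1}K_s(q_m-q_l)$. Under our standing assumptions, which include damping on both links and motors, $\mu(\varepsilon)=O(\sqrt\varepsilon)$ however $M_l$ varies.

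### B. The obstruction

**Theorem 2.** Let the mechanism be revolute and satisfy the rank condition.

(a) If $M$ is constant, then $\mu(\varepsilon)=O(\sqrt\varepsilon)$.

(b) If $M$ is not constant, there is $c_2>0$ such that, for every small $\varepsilon$, some compactly supported input satisfies

$$
\langle u,y\rangle<-c_2\|u\|^2 .
$$

In particular, $\mu(\varepsilon)\ge c_2$.

Part (a) follows from Theorem 1(a). Part (b) is proved in the Appendix.

The relevant motions have speed of order $1/\varepsilon$. To describe them, put $\tau=t/\varepsilon$ and multiply $u$, $v$ and $y$ by $\varepsilon$, keeping their names. This preserves gains and angles. With a prime for $d/d\tau$, system (1) becomes

$$
\begin{aligned}
&Mq''+C(q,q')q'=\varepsilon(Bv-Dq')-\varepsilon^2\nabla W,\\
&y=B^\top q',\qquad\alpha\big(\tfrac d{d\tau}\big)v=u .
\end{aligned}\tag{6}
$$

The actuator is now fixed, and the mechanism is a weakly forced geodesic flow.

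The proof constructs a feedback that offsets the damping on average, so that a Gibbs density is nearly stationary. Adding acceleration feedback preserves this balance. Through the actuator lag, it also makes the mean of $u^\top y$ negative.

**Example 2 (Two-link arm driven at the base).** Take $B=(1,0)^\top$ and

$$
M=\begin{bmatrix}a_1+2a_2\cos q_2&a_3+a_2\cos q_2\\a_3+a_2\cos q_2&a_3\end{bmatrix}\succ0,\qquad 0<a_2\ne a_3 .
$$

Then $f=(q_1:q_1)=a_3/(a_1a_3-a_3^2-a_2^2\cos^2q_2)$. The derivative $df/dq_2$ vanishes only at multiples of $\pi/2$, and these zeros are simple. At these points the function

$$
(q_1:f)=-\frac{a_3+a_2\cos q_2}{\det M}\,\frac{df}{dq_2}
$$

has nonzero derivative. The rank condition therefore holds. For this single-input system $\mu(\varepsilon)$ stays away from zero, whatever the admissible periodic damping, periodic potential and polynomial $\alpha$.

The rank condition cannot simply be dropped. If $M=\operatorname{diag}(M_1(q_2),1)$ with $M_1'(0)=0$, and $B=(1,0)^\top$, $D=I$, $W=0$, then the motion stays on $q_2=0$ and the input-output map is linear.

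### C. Exact limits

A *closed geodesic* is a nonconstant solution $q_0$ of

$$
\mathcal E(q):=Mq''+C(q,q')q'=0
$$

that is periodic modulo $2\pi$. It is *nondegenerate* if the only solutions of the linearized equation with the same period are the multiples of $q_0'$. Its *ripple angle* $\psi(q_0)\in[0,\pi/2]$ is defined by

$$
\cos^2\psi(q_0)=\big|\overline{q_0'}\big|^2\Big/\overline{|q_0'|^2}.
$$

Neither notion depends on the speed at which the geodesic is traversed.

**Theorem 3.** Let the mechanism be revolute, with $B=I$, $D=dI$ for a constant $d$, and $\alpha(s)=1+s$. Let $\theta\in(0,\pi)$.

(a) If $q_0$ is a nondegenerate closed geodesic with $\psi(q_0)>0$, then

$$
\liminf_{\varepsilon\to0}\mu_\theta(\varepsilon)\ge R(\theta,\psi(q_0))/d .
$$

Each smaller positive value is exceeded by inputs of amplitude $O(1/\varepsilon)$. If $\psi(q_0)\ge\theta/2$, then $\mu_\theta(\varepsilon)\to\cos^2(\theta/2)/d$.

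(b) Let $n=1$ and let $M$ be nonconstant. With means taken over $q$, define $\kappa>1$ and $\psi_0\in(0,\pi/2)$ by

$$
\kappa=\overline{M^{1/2}}\cdot\overline{M^{-1/2}},\qquad\cos^2\psi_0=1/\kappa .
$$

Then $\mu_\theta(\varepsilon)\to R(\theta,\psi_0)/d$. In particular,

$$
\lim_{\varepsilon\to0}\mu(\varepsilon)=\begin{cases}\dfrac{\sqrt{\kappa-1}}{\kappa d},&\kappa\le2,\\[2mm]\dfrac1{2d},&\kappa\ge2.\end{cases}\tag{7}
$$

*Proof of (a).* We work with (6), where $\Lambda=1/(1+s)$. Inner products of periodic signals are taken over one period.

Put $y_0=q_0'$. As in Lemma 1, $\phi=\angle(y_0,\Lambda^*y_0)$ has cosine $\|\Lambda^*y_0\|/\|y_0\|$. By Parseval's identity, $\phi$ depends continuously on the speed of the geodesic. It tends to $0$ at low speed and to $\psi(q_0)$ at high speed. We may thus prescribe any $\phi\in(0,\psi(q_0))$.

Suppose $\theta_1\in(\theta,\pi)$ and $\cos(\theta_1-\phi)>0$. In the plane spanned by $y_0$ and $\Lambda^*y_0$, choose $u_0$ at angle $\theta_1$ from $y_0$ and at angle $|\theta_1-\phi|$ from $\Lambda^*y_0$. Scale it so that $\langle u_0,\Lambda^*y_0\rangle=d\|y_0\|^2$. Then

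$$
\|y_0\|/\|u_0\|=\cos\phi\,\cos(\theta_1-\phi)/d ,
$$

and $v_0=\Lambda u_0$ satisfies $\langle v_0-dy_0,q_0'\rangle=0$.

The linearization $J$ of the Euler–Lagrange operator $\mathcal E$ at $q_0$ is self-adjoint on periodic functions, and its kernel is spanned by $q_0'$. By the Fredholm alternative, $J\zeta=v_0-dy_0$ has a smooth periodic solution. The motion $q=q_0+\varepsilon\zeta$ is produced by the periodic torque

$$
v=\varepsilon^{-1}\mathcal E(q)+dq'+\varepsilon\nabla W(q),\tag{8}
$$

which equals $v_0+O(\varepsilon)$ in $C^1$. Hence $u=v+v'=u_0+O(\varepsilon)$ and $y=y_0+O(\varepsilon)$.

To reach this motion from rest, let $\chi$ be smooth, zero near $0$ and one on $[1,\infty)$. First follow $q=\chi(\varepsilon\tau)q_0(0)$ for $0\le\tau\le1/\varepsilon$. Then restart the clock and follow

$$
q=q_0(s(\tau))+\varepsilon\chi(\varepsilon\tau)\zeta(\tau),\qquad s(\tau)=\chi(\varepsilon\tau)\tau .
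$$

Here $s'=O(1)$ and $s'',s'''=O(\varepsilon)$, while $\mathcal E(q_0\circ s)=Mq_0'(s)s''$. So (8) gives $v(0)=0$ and $u=O(1)$ throughout. In the original variables this is an amplitude $O(1/\varepsilon)$.

Follow the periodic motion for $N$ periods, and then set $u=0$. The start and the free decay contribute finite amounts to $\|u\|^2$, $\|y\|^2$ and $\langle u,y\rangle$, and these amounts do not depend on $N$. Let $N\to\infty$ and then $\varepsilon\to0$, and optimize over $\theta_1$ and $\phi$. This proves the lower bound. The last assertion follows from Lemma 1.

*Proof of (b).* Use the arc length $\sigma=\int_0^q\sqrt M\,dq$, and regard $a=M^{-1/2}$ and $W$ as periodic functions of $\sigma$. In the original variables,

$$
\dot\sigma=\omega,\qquad\dot\omega=a(\sigma)(v-dy)-W_\sigma(\sigma),\qquad y=a(\sigma)\omega .\tag{9}
$$

With means of $a$ taken over $\sigma$, a change of variables gives $\bar a^2/\overline{a^2}=1/\kappa$. The geodesics $\sigma=\Omega\tau$ are closed, nondegenerate and have ripple angle $\psi_0$. So (a) gives the lower bound.

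For the upper bound we prove that every input satisfies

$$
\|\Lambda^*y\|^2\ge\cos^2\psi_0\,\|y\|^2-c\sqrt\varepsilon\,\|u\|^2 .\tag{10}
$$

By (2), $\omega$ and $f=a(v-dy)$ have norm at most $c\|u\|$. Multiplying (9) by $\dot\omega$ and integrating by parts gives

$$
\|\dot\omega\|_T^2=\langle f,\dot\omega\rangle_T-W_\sigma\omega\big|_{t=T}+\int_0^TW_{\sigma\sigma}\,\omega^2dt .
$$

Letting $T\to\infty$ along a sequence with $\omega(T)\to0$ yields $\|\dot\omega\|\le c\|u\|$. In particular, $\omega(t)\to0$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Put $\chi=\chi_0(\sqrt\varepsilon\,\omega)$ and

$$
\hat y=y-\chi\,\omega\,(a-\bar a).
$$

This is the velocity with its ripple removed at high speed. We have $|\partial_\omega\hat y|\le c$ and

$$
|\omega\,\partial_\sigma\hat y|\le c(1-\chi)\omega^2\le c\varepsilon^{-1/2}|\omega| .
$$

Since $\hat y(0)=0$, it follows that

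$$
\|\hat y-\Lambda\hat y\|\le\varepsilon\|d\hat y/dt\|\le c\sqrt\varepsilon\,\|u\| .\tag{11}
$$

The function $(a-\bar a)^2-a^2\sin^2\psi_0$ has zero mean, so it is the $\sigma$-derivative of a periodic function $b$. Integration by parts gives

$$
\|y-\hat y\|^2=\sin^2\psi_0\int_0^\infty\chi^2y^2dt-\int_0^\infty b\,\partial_\omega(\chi^2\omega)\,\dot\omega\,dt .
$$

The factor $\partial_\omega(\chi^2\omega)$ is bounded and vanishes for $|\omega|\le\varepsilon^{-1/2}$. Its modulus is therefore at most $c\sqrt\varepsilon|\omega|$, and

$$
\|y-\hat y\|^2\le\sin^2\psi_0\,\|y\|^2+c\sqrt\varepsilon\,\|u\|^2 .\tag{12}
$$

Now

$$
\|\Lambda^*y\|^2\ge2\langle\Lambda^*y,\hat y\rangle-\|\hat y\|^2=\|y\|^2-\|y-\hat y\|^2-2\langle y,\hat y-\Lambda\hat y\rangle ,
$$

and (10) follows from (11) and (12).

Finally, take any sequence $\varepsilon\to0$ and inputs with $\angle(u,y)>\theta$ whose gains stay away from zero. By (10), the angles $\phi$ in Lemma 1 satisfy $\limsup\phi\le\psi_0$. That lemma then bounds the limit superior of the gains by $R(\theta,\psi_0)/d$. ∎

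The limit in (b) is positive exactly when $\theta<\pi/2+\psi_0$, whereas the joint without its actuator never exceeds the angle $\pi/2$. *An arbitrarily fast actuator thus costs the fixed phase $\psi_0$.* This phase depends on neither the potential nor the damping. The theorem also shows that, for such a joint, the amplitude $1/\varepsilon$ in Theorem 1(b) has the optimal order.

**Example 3 (Variable inertia).** For $M=(1+0.6\cos q)^2$ we have $\kappa=1.25$. Hence $\psi_0\approx26.6^\circ$ and $\mu(\varepsilon)\to0.4/d$. The gain of the system over all inputs is at most $1/d$.

### D. An interconnection result

A lower bound on $\mu$ could mean merely that a sufficient stability test fails. To see that stability itself can be lost, consider the loop

$$
u=e_1-K_\varepsilon(y+e_2),\qquad K_\varepsilon(s)=1+\frac{k\varepsilon s}{(1+\varepsilon s)^2},\quad k\ge0 .\tag{13}
$$

On the imaginary axis, $\operatorname{Re}K_\varepsilon\ge1$ and $|K_\varepsilon|\le1+k/2$. The controller is thus input and output strictly passive, uniformly in $\varepsilon$.

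**Theorem 4.** Consider one revolute joint with $B=1$, constant damping $d$ and $\alpha(s)=1+s$.

(a) If $M$ is constant, then for each $k$ the loop (13) has finite $\mathcal L_2$-gain for all small $\varepsilon$.

(b) If $M$ is not constant, there is a $k$ with the following property. For every small $\varepsilon$, some compactly supported $e_1,e_2$ make the joint rotate forever, with $\liminf_{t\to\infty}y(t)>0$.

*Proof.* Part (a) follows from (4) and the passivity theorem with indices [13, Ch. 2]. Indeed, the shortage $c_1\varepsilon$ is eventually smaller than the controller's output passivity index, which is at least $(1+k/2)^{-2}$.

For (b), use the scaling (6) and put $\omega=\sigma'$. With $e_1=e_2=0$, the loop is

$$
\omega'=\varepsilon a(v-dy)-\varepsilon^2W_\sigma,\qquad y=a\omega,\qquad v=-Ly,\qquad L(s)=\frac1{1+s}+\frac{ks}{(1+s)^3}.
$$

Let $x$ be the joint state of the controller and the actuator.

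Choose $\Omega>0$ so that $y_0(\tau)=\Omega a(\Omega\tau)$ has period $\pi$, and let $y_l$ be its Fourier coefficients. When $\varepsilon=0$ and $\omega=\Omega$, the steady-state mean of $y(v-dy)$ is

$$
-\sum_{l\in\mathbb Z}|y_l|^2\big(d+\operatorname{Re}L(2jl)\big).
$$

The coefficient of $k$ in $\operatorname{Re}L(j\nu)$ is $\nu^2(3-\nu^2)/(1+\nu^2)^3$. It vanishes at $\nu=0$ and is negative for $|\nu|\ge2$. Since $a$ is not constant, we can fix $k$ so that the mean is positive.

Choose a quadratic norm in which $|x|'\le-\lambda|x|+\lambda_1|\omega|$ with $\lambda,\lambda_1>0$, and consider the region

$$
\omega\ge\Omega/2,\qquad|x|\le2\lambda_1\omega/\lambda .
$$

In this region $|\omega'|\le c\varepsilon\omega$. For small $\varepsilon$, a solution can therefore leave it only through $\omega=\Omega/2$.

The linear transients decay exponentially. So there is an $N$ such that, at $\varepsilon=0$, every solution that starts in the region with $\omega=\Omega$ satisfies $\int_0^Na(v-dy)\,d\tau\ge1$. By continuous dependence on $\varepsilon$, such solutions satisfy $\omega(N)\ge\Omega+\varepsilon/2$ for small $\varepsilon>0$.

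Now start at $\omega=\Omega$, $x=0$. If $\omega$ reached $\Omega/2$, its last preceding visit to $\Omega$ would lie at least $c/\varepsilon>N$ time units earlier. But $\omega$ exceeds $\Omega$ at time $N$ after that visit, which is a contradiction. Hence $\omega>\Omega/2$ forever.

This initial state is reachable from rest. Take $e_2=-y$, which keeps the controller at rest, and let $e_1$ generate a smooth motion that ends with $\omega=\Omega$ and $v=0$. Then switch both signals off. ∎

## IV. Conclusions

For revolute mechanisms with viscous damping that satisfy the rank condition, a fast all-pole actuator makes the mixedness level vanish if and only if the inertia matrix is constant. For one joint with constant damping and a first-order actuator, the limiting level is given by (7). The linear intuition remains valid for revolute mechanisms under inputs below a constant times $1/\varepsilon$, and for the flexible-joint model of Example 1 under all inputs.

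We have not determined the limit for general mechanisms with several joints. Nor does Theorem 2 cover actuators with zeros or delays, or flexible links described by nonperiodic elastic coordinates.

## Appendix

### A. Proof of Theorem 2(b)

We work with (6) on $\mathcal Z=\mathbb T^n\times\mathbb R^n$, with coordinates $z=(q,p)$ and $p=Mq'$. Vector fields act on functions as derivations. For a function $h$, write $X_h=(\partial_ph,-\partial_qh)$, so that $[X_h,X_f]=X_{X_hf}$. Put

$$
H=\tfrac12p^\top M^{-1}p,\qquad X=X_H,\qquad G_f=(0,\nabla f),\qquad G_i=(0,b_i).
$$

These fields are divergence free, and the mechanism becomes

$$
z'=X+\varepsilon\Big(Y+\sum_iv_iG_i\Big)+\varepsilon^2P,\qquad Y=(0,-DM^{-1}p),\quad P=(0,-\nabla W).\tag{14}
$$

Moreover $y_i=G_iH$ and $Xy=-\Gamma$.

**Step 1: Brackets.** For functions $f,h$ of $q$, the field $[G_f,X]=X_{G_fH}$ has $q$-component $M^{-1}\nabla f$, and

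$$
[G_h,[G_f,X]]=-G_{(f:h)} .
$$

Hence the Lie algebra $\mathfrak L$ generated by $X,G_1,\dots,G_m$ contains $G_f$ and $[G_f,X]$ for all $f\in\mathcal F$. By the rank condition, it spans the tangent space at every point.

Let $A=B^\top M^{-1}B$. Since $G_iy_j=A_{ij}$, $[G_i,X]=X_{y_i}$ and $X_{y_i}y_j=-X_{y_j}y_i$, we have

$$
G_iXy_j+G_jXy_i=2XA_{ij}.\tag{15}
$$

Suppose that $Xy\equiv0$. Then $A$ is constant by (15), so $\mathcal F$ is spanned by the $b_i^\top q$ and the constants. The rank condition forces $m=n$, and then $M$ is constant. This is excluded, so $Xy\not\equiv0$.

**Step 2: A balancing feedback.** Let $\mathcal P$ be the space of polynomials in $p$ whose coefficients are smooth periodic functions of $q$. Let $\rho_0$ be the probability density proportional to $e^{-\beta H}$. We claim that, for a suitable $\beta>0$, there are $Q\in\mathcal P$ and $V\in\mathcal P^m$ with

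$$
X(\rho_0Q)+\sum_iG_i(\rho_0V_i)+\operatorname{div}(\rho_0Y)=0,\tag{16}
$$

$$
\int\rho_0\,y^\top\alpha(X)V\le-3 .\tag{17}
$$

We solve (16) by commuting derivatives, in the spirit of Gromov's algebraic solution of underdetermined equations [14]. Let $\mathcal R$ be the space of all functions $X(\rho_0Q)+\sum_iG_i(\rho_0V_i)$ with $Q,V_i\in\mathcal P$. Every field in $\mathfrak L$ preserves $\rho_0\mathcal P$. The fields $Z\in\mathfrak L$ with $Z(\rho_0\mathcal P)\subset\mathcal R$ include the generators. They form a subalgebra, because $[Z_1,Z_2]h=Z_1(Z_2h)-Z_2(Z_1h)$. So every field in $\mathfrak L$ has this property.

By compactness of $\mathbb T^n$, finitely many $f_l\in\mathcal F$ have gradients that span $\mathbb R^n$ everywhere. Hence $Y=\sum_lh_lG_{f_l}$ with $h_l\in\mathcal P$, and

$$
\operatorname{div}(\rho_0Y)=\sum_lG_{f_l}(\rho_0h_l)\in\mathcal R .
$$

Thus (16) is solvable for every $\beta$.

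To obtain (17), note that (15) and $X\rho_0=0$ give

$$
\sum_iG_i(\rho_0Xy_i)=X\Big(\rho_0\big(\operatorname{tr}A-\tfrac\beta2|y|^2\big)\Big).
$$

We may therefore add $kXy$ to $V$, for any $k$, and retain (16) by adjusting $Q$. This reflects the familiar fact that acceleration feedback reshapes the inertia, as in the method of controlled Lagrangians [15]. The left side of (17) changes by $kI(\beta)$, where

$$
I(\beta)=\int\rho_0\,y^\top\alpha(X)Xy .
$$

Write $\alpha(s)=\sum_l\alpha_ls^l$. The operator $X$ is skew-symmetric on $\mathcal P$ with respect to $\rho_0$, so

$$
I(\beta)=\sum_{l\ge1}(-1)^l\alpha_{2l-1}\int\rho_0|X^ly|^2 .
$$

The function $X^ly$ is homogeneous of degree $l+1$ in $p$. The $l$th integral is thus a constant times $\beta^{-l-1}$, and the first is positive by Step 1. Also $\alpha_1>0$, because $\alpha$ is Hurwitz with $\alpha(0)=1$. Hence $I(\beta)<0$ for large $\beta$. Fixing such a $\beta$ and taking $k$ large proves the claim.

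**Step 3: A long trajectory with negative supply.** Let $F$ be the vector field (14) with $v=V(z)$, and let $\Phi_\tau$ be its local flow. A trajectory of $F$ is generated by the input $U(z):=\alpha(F)V$, provided that the actuator starts with

$$
v^{(l)}=F^lV(z),\qquad0\le l<r .\tag{18}
$$

Put

$$
\ell=U^\top y,\qquad\rho=\rho_0(1+\varepsilon Q+\varepsilon^2Q^2)>0,\qquad\lambda=\frac{|\operatorname{div}(\rho F)|}{\rho}+\varepsilon^2|F| .
$$

By (16), $\operatorname{div}(\rho F)$ equals $\varepsilon^2\rho_0$ times a polynomial in $\varepsilon$ with coefficients in $\mathcal P$. Together with (17), this gives, for small $\varepsilon$,

$$
\int\rho\ell\le-2,\qquad\int\rho\,(\ell^2+|U|^2)\le c,\qquad\int\rho\lambda\le c\varepsilon^2 .\tag{19}
$$

Let $\eta\in(0,1)$. In this step the constants $c$ do not depend on $\eta$. Choose a compact set $\mathcal K$ with $\int_{\mathcal K}\rho_0>1-\eta$. For small $\varepsilon$ we have $\int_{\mathcal K}\rho\ge1-\eta$ and $\int\rho\le1+\eta$.

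Put $T_0=\eta^2/\varepsilon^2$. For $z\in\mathcal K$, let $T(z)$ be the minimum of $T_0$ and the first time at which $\int_0^\tau\lambda(\Phi_sz)\,ds=\eta$. The trajectory has length at most $\eta/\varepsilon^2$ up to that time, so it cannot escape earlier.

Let $\nu_\tau$ be the density obtained by restricting $\rho$ to $\{z\in\mathcal K:T(z)>\tau\}$ and transporting it by $\Phi_\tau$. Liouville's formula reads

$$
\rho(\Phi_\tau z)\det D\Phi_\tau(z)=\rho(z)\exp\int_0^\tau\frac{\operatorname{div}(\rho F)}{\rho}(\Phi_sz)\,ds ,
$$

and therefore $\nu_\tau\le e^\eta\rho$. By (19),

$$
\eta\int_{\{z\in\mathcal K:\,T(z)<T_0\}}\rho\le\int_0^{T_0}\!\!\int\nu_\tau\lambda\,dz\,d\tau\le c\,T_0\varepsilon^2=c\eta^2 .
$$

So for $\tau<T_0$, the function $e^\eta\rho-\nu_\tau$ lies between $0$ and $e^\eta\rho$, and its integral is at most $c\eta$. The Cauchy–Schwarz inequality and (19) give

$$
\int\nu_\tau\ell\le-2+c\sqrt\eta,\qquad\int\nu_\tau|U|^2\le c .
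$$

Fix $\eta$, and with it $\mathcal K$, so that the first bound is at most $-1$. Choose $c_*>0$, independent of $\varepsilon$, so that $\int\nu_\tau(\ell+c_*|U|^2)\le-\frac12$. Integrate over $0\le\tau\le T_0$. Since $\int_{\mathcal K}\rho\le2$, some $z\in\mathcal K$ satisfies

$$
\int_0^{T(z)}\big(\ell+c_*|U|^2\big)(\Phi_\tau z)\,d\tau\le-\frac{\eta^2}{4\varepsilon^2}.\tag{20}
$$

**Step 4: Reaching the initial point.** We claim that there is a constant $c_{\mathcal K}$ with the following property. For all small $\varepsilon$, every $z\in\mathcal K$ can be reached from rest, together with the actuator state (18), in time at most $c_{\mathcal K}$ and with $|u|\le c_{\mathcal K}/\varepsilon$ and $|y|\le c_{\mathcal K}$.

We use two standard facts [16, Ch. 8]. They concern a smooth, bracket-generating system $z'=X+\sum_iw_iG_i$ with unrestricted controls on a connected manifold of dimension $2n$.

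1. If the recurrent points of $X$ are dense, any point can be steered to any other by a piecewise constant control.
2. From any point, there is a piecewise constant control with $2n$ pieces whose endpoint has an invertible derivative with respect to the durations of the pieces. This is the construction in Krener's theorem.

Both facts apply here. The system is bracket generating by Step 1. The field $X$ preserves volume and the compact sublevel sets of $H$, so its recurrent points are dense by Poincaré's theorem.

Given $z_0\in\mathcal K$, start from rest with a control as in fact 2, and append one that leads to $z_0$. Varying the $2n$ durations gives controls $w_\xi$ on $[0,T_\xi]$, indexed by a closed ball. Their endpoint map is a homeomorphism onto a neighbourhood of $z_0$. By Brouwer degree, every continuous map uniformly close to it covers a fixed smaller neighbourhood $\mathcal N$ of $z_0$.

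Mollify and cut off the $w_\xi$, continuously in $\xi$ and independently of $\varepsilon$, so that they are smooth and vanish near $0$ and $T_\xi$. This can be done with an arbitrarily small change in the endpoint map.

For a target $z\in\mathcal N$, choose a smooth function $v_z$, supported in a fixed short interval about $0$, whose derivatives at $0$ are given by (18). It can be taken bounded in $C^r$, uniformly in $z$ and $\varepsilon$. Apply to (14) the torque

$$
v(\tau)=\varepsilon^{-1}w_\xi(\tau)+v_z(\tau-T_\xi).
$$

The endpoint map changes by a further $O(\varepsilon)$, so some $\xi$ reaches $z$. The input $u=\alpha(d/d\tau)v$ and the output satisfy the stated bounds. Covering $\mathcal K$ by finitely many such neighbourhoods proves the claim.

**Step 5: Conclusion.** Steer to the point $z$ of (20), apply $U(\Phi_\tau z)$ for the time $T(z)$, and then set $u=0$. The last phase contributes nothing to $\langle u,y\rangle$ or $\|u\|^2$. For $0<c_2\le c_*$, we obtain

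$$
\langle u,y\rangle+c_2\|u\|^2\le\frac{c_{\mathcal K}^3}{\varepsilon}+\frac{c_2c_{\mathcal K}^3}{\varepsilon^2}-\frac{\eta^2}{4\varepsilon^2}.
$$

Choose $c_2$ so that also $c_2c_{\mathcal K}^3\le\eta^2/8$. The right side is then negative for all small $\varepsilon$. The resulting input violates passivity, and the Cauchy–Schwarz inequality gives $\|y\|>c_2\|u\|$. ∎

## References

[1] S. van den Eijnden and T. Chaffey, "Characterizing nonlinear systems with mixed input-output properties through dissipation inequalities," arXiv:2409.00282, 2024.

[2] W. M. Griggs, B. D. O. Anderson, and A. Lanzon, "A 'mixed' small gain and passivity theorem in the frequency domain," *Syst. Control Lett.*, vol. 56, pp. 596–602, 2007.

[3] W. M. Griggs, B. D. O. Anderson, A. Lanzon, and M. C. Rotkowitz, "Interconnections of nonlinear systems with 'mixed' small gain and passivity properties and associated input-output stability results," *Syst. Control Lett.*, vol. 58, pp. 289–295, 2009.

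[4] J. R. Forbes and C. J. Damaren, "Hybrid passivity and finite gain stability theorem: Stability and control of systems possessing passivity violations," *IET Control Theory Appl.*, vol. 4, pp. 1795–1806, 2010.

[5] T. Chaffey, "A rolled-off passivity theorem," *Syst. Control Lett.*, vol. 162, 2022; arXiv:2108.07634.

[6] K. Haninger and M. Tomizuka, "Robust passivity and passivity relaxation for impedance control of flexible-joint robots with inner-loop torque control," *IEEE/ASME Trans. Mechatronics*, vol. 23, 2018.

[7] E. D. Sontag, "Passivity gains and the 'secant condition' for stability," *Syst. Control Lett.*, vol. 55, pp. 177–183, 2006.

[8] P. D. Christofides and A. R. Teel, "Singular perturbations and input-to-state stability," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[9] J. P. J. Krebbekx, R. Tóth, A. Das, and T. Chaffey, "Amplitude-dependent Bode diagrams via scaled relative graphs," arXiv:2603.09382, 2026.

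[10] P. E. Crouch, "Geometric structures in systems theory," *IEE Proc. D*, vol. 128, 1981.

[11] A. D. Lewis and R. M. Murray, "Configuration controllability of simple mechanical control systems," *SIAM J. Control Optim.*, vol. 35, 1997.

[12] M. W. Spong, "Modeling and control of elastic joint robots," *J. Dyn. Syst. Meas. Control*, vol. 109, 1987.

[13] A. van der Schaft, *L2-Gain and Passivity Techniques in Nonlinear Control*, 3rd ed. Springer, 2017.

[14] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[15] A. M. Bloch, N. E. Leonard, and J. E. Marsden, "Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[16] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
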